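\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Marginal inference in Hidden Markov Models under ambiguous grammars: a proof by two palindromes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hidden Markov Model (HMM) assigns a probability to the set of strings of a given length generated by a context-free grammar (CFG). Marzouk and de la Higuera showed that this likelihood is computable in polynomial time for unambiguous grammars, is NP-hard to compute at ambiguity two, and has a fully polynomial randomized approximation scheme (FPRAS) at polynomial ambiguity. The long part of their work is the hardness theorem, and the earlier proofs of it that we know all encode Turing machine computations. We prove it by a direct reduction from 3-SAT, using only the fact that a palindrome with a palindromic suffix is periodic. The reduction gives \#P-hardness for one fixed linear grammar with three non-terminals. We also give short, complete proofs of the two algorithmic results.
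\end{abstract}

Hidden Markov Models are used for text, speech and biological sequences in large part because inference in them is cheap. The forward algorithm, for example, finds the probability of a string with one matrix-vector product per letter. A richer query replaces the string by a grammar: given an HMM, a CFG $G$ and a length $L$, what is the probability that the first $L$ emitted letters form a string of $G$? Marzouk and de la Higuera (2022) call this the \emph{likelihood problem}. Their Theorems 3 and 4 place the limit of exact tractability between ambiguity one and ambiguity two, and their Theorem 5 gives an FPRAS for polynomially ambiguous grammars.

On the negative side, their argument passes from Turing machines to a bounded Post correspondence problem, from there to the intersection of two unambiguous grammars, and finally to the likelihood by inclusion--exclusion. Fremont et al.\ (2017) also go through bounded Post correspondence to show that counting the strings in such an intersection is \#P-hard. Bertoni et al.\ (1991) and Amarilli et al.\ (2026) encode machine runs in the grammars directly. Proposition 3.6 of the latter paper is the closest result to ours. It gives \#P-hardness for a fixed union of two unambiguous linear languages, even when the letters are independent. Our contribution is therefore the proof. It needs no machine encoding and no intermediate problem, and its hard query is simply: \emph{is the string a palindrome, either as it stands or after its first block is deleted?}

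The ingredients have their own history. We keep the inclusion--exclusion step of Marzouk and de la Higuera. Giving each clause its own copy of the variables, and checking separately that the copies agree, is an old device for branching programs (Fortune et al., 1978). Rivaud and Pachet (2017) describe a related reduction for Markov chains with equality constraints listed in the input. Two staggered mirror comparisons underlie the machine encoding of Baker and Book (1974), and the link between palindromes and periods is classical (see Fici et al., 2014). Our observation is that once the HMM takes care of the clauses, two plain palindromes enforce all the required equalities.

On the positive side, we shorten known arguments and claim no new method. The exact algorithm is that of Marzouk and de la Higuera, with matrix products in place of tensors. In this form it is the weighted version of the construction of Bar-Hillel et al.\ (1961); see Nederhof and Satta (2003). The FPRAS combines recursive sampling (Hickey and Cohen, 1983) with the multiplicity correction of Karp et al.\ (1989), as in Bertoni et al.\ (2000). We include the sampler, whose construction Marzouk and de la Higuera omit. More involved schemes count strings with no bound on ambiguity (Meel and de Colnet, 2026; Vatsa and Eiers, 2026), and we do not use them.

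Section 1 fixes notation. Section 2 treats unambiguous grammars. Section 3 states the hardness and approximation theorems, which are proved in Appendices A and B. Apart from Chebyshev's inequality, we use one outside result: for formulas in conjunctive normal form with at most three literals per clause, deciding satisfiability is NP-hard (Cook, 1971) and counting the satisfying assignments is \#P-hard (Valiant, 1979).

\section{Descriptions of CFGs and HMMs}

We write $[n]=\{1,\dots,n\}$. For a string $w$ over a finite alphabet $\Sigma$, $|w|$ is its length and $w^R$ its reversal. It is a \emph{palindrome} if $w=w^R$. For a function $f$ on strings and a finite set $K$, we put $f(K)=\sum_{w\in K}f(w)$.

\subsection{Context-Free Grammars}

A CFG $G$ in Chomsky form has a start symbol $S$ and $|G|$ rules, each of the shape $X\to YZ$ or $X\to\sigma$ with $\sigma\in\Sigma$. Let $f_X(w)$ count the derivation trees with root $X$ and yield $w$, and let $L_X=\{w: f_X(w)>0\}$. Thus $f_X(\sigma)$ is $1$ if $X\to\sigma$ is a rule and $0$ otherwise. For $|w|\ge2$, splitting a tree at its root gives
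\begin{equation}\label{trees}
f_X(w)=\sum_{X\to YZ}\ \sum_{\substack{uv=w\\ |u|,|v|\ge1}} f_Y(u)f_Z(v).
\end{equation}
We set $f_G=f_S$ and $L_G=L_S$. Applying \eqref{trees} to all substrings of $w$ computes $f_G(w)$ in $O(|G|\,|w|^3)$ operations. The grammar has \emph{ambiguity at most $k$} if $f_G\le k$, and is \emph{unambiguous} if $f_G\le1$. It is \emph{polynomially ambiguous} if $f_G(w)\le c|w|^k$ for constants $c$ and $k$.

\subsection{Hidden Markov Models}

An HMM $A$ with $s$ states consists of an initial distribution $\pi$ on $[s]$ and non-negative $s\times s$ matrices $A_\sigma$, $\sigma\in\Sigma$, whose sum is stochastic. From state $p$, it emits $\sigma$ and moves to $q$ with probability $A_\sigma[p,q]$. For $w=\sigma_1\cdots\sigma_\ell$, put $A_w=A_{\sigma_1}\cdots A_{\sigma_\ell}$. The output begins with $w$ with probability $f_A(w)=\pi^TA_w\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

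The likelihood problem asks for $f_A(L_G\cap\Sigma^L)$. The parameters of $A$ are rationals written in binary, and $L\ge1$ is written in unary.

\section{The likelihood problem for unambiguous grammars}

For any CFG $G$, define
\[
\Lambda=\sum_{w\in\Sigma^L}f_G(w)f_A(w),
\qquad
B_X^{(\ell)}=\sum_{w\in\Sigma^\ell}f_X(w)A_w .
\]
Then $\Lambda=\pi^TB_S^{(L)}\mathbf 1$. If $G$ is unambiguous, $f_G$ is the indicator of $L_G$, so $\Lambda$ is the likelihood. It remains to compute the matrices.

\begin{theorem}\label{exact}
For every CFG, every HMM and every $\ell\ge2$,
\[
B_X^{(1)}=\sum_{X\to\sigma}A_\sigma,
\qquad
B_X^{(\ell)}=\sum_{X\to YZ}\ \sum_{i=1}^{\ell-1}B_Y^{(i)}B_Z^{(\ell-i)} .
\]
\end{theorem}

\begin{proof}
The first identity is the definition. For the second, multiply \eqref{trees} by $A_w=A_uA_v$, sum over $w\in\Sigma^\ell$, and group the terms by $i=|u|$.
\end{proof}

\noindent$\bullet$ \textbf{Complexity.} The recursion gives $\Lambda$ in $O(|G|s^3L^2)$ arithmetic operations and stores $s^2L$ numbers per non-terminal. If $d$ is a common denominator of the parameters, then $d^\ell B_X^{(\ell)}$ is an integer matrix. The entries of $B_X^{(\ell)}$ are at most $|G|^{2\ell}$, since a tree with $\ell$ leaves is determined by a list of $2\ell-1$ rules and the entries of $A_w$ are at most $1$. All numbers therefore have polynomially many bits, and the likelihood of an unambiguous grammar is computable in polynomial time.

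\medskip
\noindent$\bullet$ \textbf{Sampling.} The same matrices provide a sampler, whatever the ambiguity of $G$.

\begin{lemma}\label{sample}
If $\Lambda>0$, one can draw $w\in\Sigma^L$ with probability $f_G(w)f_A(w)/\Lambda$ in polynomial time, using $2L$ random choices from lists with rational weights.
\end{lemma}

\begin{proof}
When $B_X^{(\ell)}[p,q]>0$, define $\mathrm{Draw}(X,\ell,p,q)$ as follows. If $\ell=1$, choose a rule $X\to\sigma$ with weight $A_\sigma[p,q]$ and return $\sigma$. Otherwise choose a triple $(X\to YZ,i,r)$ with weight $B_Y^{(i)}[p,r]\,B_Z^{(\ell-i)}[r,q]$, and concatenate the results of independent calls $\mathrm{Draw}(Y,i,p,r)$ and $\mathrm{Draw}(Z,\ell-i,r,q)$. In both cases the weights sum to $B_X^{(\ell)}[p,q]$ by Theorem~\ref{exact}.

We claim that $w$ is returned with probability $f_X(w)A_w[p,q]/B_X^{(\ell)}[p,q]$. This is clear for $\ell=1$. For $\ell\ge2$, by induction, the probability of choosing a given triple and then the strings $u,v$ is
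\[
f_Y(u)A_u[p,r]\;f_Z(v)A_v[r,q]\,\big/\,B_X^{(\ell)}[p,q].
\]
This also holds for a triple of weight zero, where the numerator vanishes. Summing over $r$ and applying \eqref{trees} proves the claim. Finally, choose $(p,q)$ with weight $\pi[p]B_S^{(L)}[p,q]$ and call $\mathrm{Draw}(S,L,p,q)$.
\end{proof}

\section{The likelihood problem for ambiguous grammars}

\subsection{Hardness at ambiguity two}

Let $G_0$ be the following grammar over $\Sigma=\{0,1,\#\}$, where $\sigma$ ranges over $\Sigma$:
\[
S\to P\mid Q,
\qquad
P\to\sigma P\sigma\mid\sigma,
\qquad
Q\to 0Q\mid 1Q\mid \#P .
\]
The language $L_P$ consists of the palindromes of odd length. The language $L_Q$ consists of the strings whose part after the first $\#$ is such a palindrome. At $P$ and at $Q$, the rule to apply is determined by the first letter and the length of the string to be derived. So $f_P,f_Q\le1$, and $f_{G_0}=f_P+f_Q\le2$.\footnote{A Chomsky form with the same tree counts is $P\to T_\sigma V_\sigma\mid\sigma$, $\ Q\to T_0Q\mid T_1Q\mid T_{\#}P$, $\ V_\sigma\to PT_\sigma$, $\ T_\sigma\to\sigma$, with $S$ given all the right-hand sides of $P$ and of $Q$.}

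\begin{theorem}\label{hard}
Computing $f_A(L_{G_0}\cap\Sigma^L)$ from $A$ and $L$ is \#P-hard. In particular, unless $\mathrm P=\mathrm{NP}$, the likelihood problem has no polynomial-time algorithm, even under the promise that the grammar has ambiguity at most two.
\end{theorem}

The proof is in Appendix A. The HMM writes one satisfying assignment for each clause of a formula, and membership in both $L_P$ and $L_Q$ forces these assignments to coincide.

\subsection{An FPRAS at polynomial ambiguity}

An FPRAS takes an instance and $\varepsilon\in(0,1)$, runs in time polynomial in the instance size and $1/\varepsilon$, and has relative error at most $\varepsilon$ with probability greater than $3/4$. Suppose we are given a bound $D\ge1$ on $f_G$ over $\Sigma^L$. For a polynomially ambiguous grammar, $D=O(L^k)$.

\begin{quote}
\textbf{Algorithm 1.} Compute $\Lambda$, and return $0$ if $\Lambda=0$. Otherwise let $N=\lceil 8D/\varepsilon^2\rceil$ and draw $N$ independent strings by Lemma~\ref{sample}. Give each string $w$ the score $\xi=1/f_G(w)$, and return $\Lambda$ times the average score.
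\end{quote}

\begin{theorem}\label{approx}
Let $F=f_A(L_G\cap\Sigma^L)$.
\begin{enumerate}
\item If $\Lambda>0$, then $\mathbb E\,\xi=F/\Lambda\ge1/D$.
\item With probability at least $7/8$, the output of Algorithm 1 lies in $[(1-\varepsilon)F,(1+\varepsilon)F]$.
\end{enumerate}
Both statements remain true for larger $N$, and when the score is a Bernoulli variable of parameter $1/f_G(w)$. The likelihood problem for polynomially ambiguous grammars has an FPRAS.
\end{theorem}

The proof is in Appendix B. The Bernoulli version is Theorem 5 of Marzouk and de la Higuera, with $O(L^k/\varepsilon^2)$ samples in place of $O(L^{2k}/\varepsilon^2)$.

\section*{Conclusion}

One palindrome constraint on an HMM can be handled by matrix products. Two such constraints, offset by one block, make every block a copy of the first, so that the HMM can impose a different clause on each copy. This accounts for the jump in complexity between ambiguity one and ambiguity two. Our reduction to $G_0$ uses the memory of the HMM inside a block. It does not recover the refinement of Amarilli et al.\ (2026), in which the grammar is fixed and the letters are also independent.

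\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item A. Amarilli, M. Monet, P. Rapha\"el and S. Salvati. On the complexity of language membership for probabilistic words. \emph{STACS}, 2026. Numbering follows the extended version, arXiv:2510.08127.
\item B. S. Baker and R. V. Book. Reversal-bounded multipushdown machines. \emph{J. Comput. Syst. Sci.} 8(3), 1974.
\item Y. Bar-Hillel, M. Perles and E. Shamir. On formal properties of simple phrase structure grammars. \emph{Z. Phonetik Sprachwiss. Kommunikationsforsch.} 14, 1961.
\item A. Bertoni, M. Goldwurm and N. Sabadini. The complexity of computing the number of strings of given length in context-free languages. \emph{Theoret. Comput. Sci.} 86(2), 1991.
\item A. Bertoni, M. Goldwurm and M. Santini. Random generation and approximate counting of ambiguously described combinatorial structures. \emph{STACS}, 2000.
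\item S. A. Cook. The complexity of theorem-proving procedures. \emph{STOC}, 1971.
\item G. Fici, T. Gagie, J. K\"arkk\"ainen and D. Kempa. A subquadratic algorithm for minimum palindromic factorization. \emph{J. Discrete Algorithms} 28, 2014.
\item S. Fortune, J. Hopcroft and E. M. Schmidt. The complexity of equivalence and containment for free single variable program schemes. \emph{ICALP}, 1978.
\item D. J. Fremont, A. Donz\'e and S. A. Seshia. Control improvisation. arXiv:1704.06319, 2017.
\item T. Hickey and J. Cohen. Uniform random generation of strings in a context-free language. \emph{SIAM J. Comput.} 12(4), 1983.
\item R. M. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{J. Algorithms} 10(3), 1989.
\item R. Marzouk and C. de la Higuera. Marginal inference queries in Hidden Markov Models under context-free grammar constraints. arXiv:2206.12862, 2022.
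\item K. S. Meel and A. de Colnet. \#CFG and \#DNNF admit FPRAS. \emph{SODA}, 2026. arXiv:2406.18224.
\item M.-J. Nederhof and G. Satta. Probabilistic parsing as intersection. \emph{IWPT}, 2003.
\item S. Rivaud and F. Pachet. Sampling Markov models under constraints: complexity results for binary equalities and grammar membership. arXiv:1711.10436, 2017.
\item L. G. Valiant. The complexity of enumeration and reliability problems. \emph{SIAM J. Comput.} 8(3), 1979.
\item A. Vatsa and W. Eiers. A simple unbiased estimator for \#CFG and \#DNNF. arXiv:2612.23540, 2026.
\end{list}}

\appendix
\section{Proof of Theorem \ref{hard}}

Let $\varphi=C_1\wedge\dots\wedge C_m$ be a formula on the variables $1,\dots,n$, with one to three literals per clause, and let $\mathrm{sat}(\varphi)$ be its number of satisfying assignments. Repeating a clause if needed, assume $m\ge2$. A \emph{block} is a binary string of length $2n-1$. Let $U_j$ be the set of blocks whose first $n$ bits satisfy $C_j$, and put
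\[
W=U_1\#U_2\#\cdots\#U_m\subseteq\Sigma^L,\qquad L=2nm-1 .
\]

\begin{lemma}\label{mirror}
$|W\cap L_P\cap L_Q|=\mathrm{sat}(\varphi)$.
\end{lemma}

\begin{proof}
Let $w=x_1\#\cdots\#x_m$, where the $x_j$ are blocks. Both $w$ and $x_2\#\cdots\#x_m$ have odd length. Comparing each with its reversal, block by block, gives
\begin{align*}
w\in L_P&\iff x_j=x_{m+1-j}^R\quad\text{for all } j\in[m],\\
w\in L_Q&\iff x_{j+1}=x_{m+1-j}^R\quad\text{for all } j\in[m-1].
\end{align*}
Together these conditions give $x_j=x_{j+1}$ for all $j<m$, so $w=x\#\cdots\#x$ with $x=x^R$. Conversely, every such string meets both conditions. It lies in $W$ exactly when the first $n$ bits of $x$ satisfy every clause. Each string of $n$ bits begins exactly one palindromic block, and the count follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
Let $A$ be the HMM that does the following for $j=1,\dots,m$, and then starts over. It picks uniformly an assignment $\alpha$ to the variables of $C_j$ among those that satisfy $C_j$. For $t=1,\dots,2n-1$, it emits $\alpha(t)$ if $t$ is a variable of $C_j$, and a fair bit otherwise. At $t=2n$ it emits $\#$. Its states are the triples $(j,t,\alpha)$, of which there are at most $16nm$, and it is built in polynomial time.

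Each block of $U_j$ arises from exactly one $\alpha$ and one outcome of the fair bits, and different blocks are drawn independently. So the first $L$ letters are uniform on $W$. Here $|W|=\prod_j a_j2^{2n-1-c_j}$, where $C_j$ has $c_j\le3$ variables and is satisfied by $a_j$ assignments to them. Since $L_{G_0}=L_P\cup L_Q$, Lemma~\ref{mirror} and inclusion--exclusion give
\[
\mathrm{sat}(\varphi)=|W|\cdot\Big(f_A(L_P\cap\Sigma^L)+f_A(L_Q\cap\Sigma^L)-f_A(L_{G_0}\cap\Sigma^L)\Big).
\]
The first two terms are likelihoods of unambiguous grammars, which Section 2 computes in polynomial time. One likelihood query for $G_0$ therefore yields $\mathrm{sat}(\varphi)$, and in particular decides whether $\varphi$ is satisfiable.
\end{proof}

\noindent$\bullet$ \textbf{Note.} The reduction of Marzouk and de la Higuera uses a uniform one-state HMM and lets the grammar vary. That variant also follows. The set $W$ is accepted by a deterministic automaton with $O(nm)$ states, initial state $q_0$ and a single final state $q_1$: it stores the position and whether the current clause is already satisfied. Take non-terminals $(p,X,q)$, with start symbol $(q_0,S,q_1)$. For each rule $X\to YZ$ in the Chomsky form of $G_0$, include all rules $(p,X,q)\to(p,Y,r)(r,Z,q)$. For each rule $X\to\sigma$, include $(p,X,q)\to\sigma$ whenever $\sigma$ leads from $p$ to $q$. The trees of this grammar correspond one-to-one to the trees of $G_0$ with yield in $W$, so its ambiguity is at most two. Under the uniform one-state HMM its likelihood is $3^{-L}|W|\,f_A(L_{G_0}\cap\Sigma^L)$, which again determines $\mathrm{sat}(\varphi)$.

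\section{Proof of Theorem \ref{approx}}

\begin{proof}
(1) On $L_G\cap\Sigma^L$ we have $1\le f_G\le D$, so $F\le\Lambda\le DF$. If $\Lambda>0$, Lemma~\ref{sample} gives, for either kind of score,
\[
\mu:=\mathbb E\,\xi=\sum_{w\in L_G\cap\Sigma^L}\frac{f_G(w)f_A(w)}{\Lambda}\cdot\frac1{f_G(w)}=\frac F\Lambda\ge\frac1D .
\]

(2) If $\Lambda=0$, then $F=0$ and the output is exact. Otherwise $0\le\xi\le1$ gives $\operatorname{Var}\xi\le\mu$. By Chebyshev's inequality, the average score $\bar\xi$ satisfies
\[
\mathbb P\big(|\Lambda\bar\xi-F|>\varepsilon F\big)
=\mathbb P\big(|\bar\xi-\mu|>\varepsilon\mu\big)
\le\frac1{N\varepsilon^2\mu}\le\frac18 .
\]

The running time is polynomial in the input size, $D$ and $1/\varepsilon$. To run the algorithm with fair coins, clear denominators. Each of its at most $3LN$ random choices then needs a uniform integer with polynomially many bits, which rejection sampling supplies with probability at least $1/2$ per attempt. Return $0$ if some choice fails $\lceil\log_2(48LN)\rceil$ times. This happens with probability at most $1/16$, so the success probability is at least $13/16>3/4$.
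\end{proof}

\end{document}
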